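# When a Larger Threshold Means More Equity: A Dichotomy for the Hooker–Williams Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The social welfare function of Hooker and Williams moves from a utilitarian to a Rawlsian criterion as a threshold Δ grows. We ask for which side constraints the optimal allocation moves with it, and for which the allocation can be computed efficiently. We maximise welfare less a polyhedral convex cost that is infinite outside a bounded feasible set.

Suppose the cost is L♮-convex, as it is for linear prices together with any bounds on utilities and their differences. Then, with a natural rule for ties, raising Δ never lowers the minimum utility and never widens anyone's lead over it. At most $m$ allocations occur for $m$ groups, and the problem is solvable in polynomial time.

Conversely, fix any rational polyhedral convex cost or linear constraint outside this class, such as $u_1\le 2u_2$. Using it once, along with prices and bounds on utilities and their differences, can make the minimum utility fall as Δ rises. It also makes the problem NP-hard.

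Finally, we give a sharp mixed integer formulation for arbitrary bounds on utilities and their differences. Its size is pseudo-polynomial in general and quadratic when only individual utilities are bounded.

## 1 Introduction

A planner who balances equity against efficiency with a single parameter will want to know what the parameter does. If it is turned toward equity, do the worst off gain? Does inequality shrink? Can a policy that has been abandoned return when the parameter is turned further?

Hooker and Williams (2012), extending a two-person rule of Williams and Cookson (2000), proposed a social welfare function with such a parameter Δ. Those whose utility is within Δ of the minimum are treated in Rawlsian fashion, and the rest in utilitarian fashion. Stakeholders are to choose Δ by inspecting the allocations it produces. Hooker and Williams expect efficiency to decline as Δ grows, and they attribute the exceptions in their health care example to discrete choices. They also give a mixed integer/linear programming (MILP) model that is "sharp," in that its linear programming (LP) relaxation describes the convex hull. This holds before side constraints are added. Afterward, they anticipate that integer programming will be needed.

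We ask which side constraints allow Δ to work as intended, and which allow integer programming to be avoided. Suppose the modeller is always free to put prices on utilities and to bound utilities and their differences. Then, for polyhedral convex costs and constraints, the two questions have the same answer unless P = NP. It is the class known as L♮-convex.

In Section 2 we state the problem and introduce our main device, which is to measure everything from the position of the worst off. Section 3 shows by example that a single budget constraint, with no discrete choices, can make the minimum utility rise, fall and rise again. In Section 4 we prove that L♮-convex costs exclude this behaviour and admit a polynomial algorithm. We also give a sharp model in which the single disparity bound of Hooker and Williams is replaced by arbitrary bounds on differences. Section 5 proves the converse, and Section 6 returns to health care. The proof of one lemma appears in the Appendix.

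Karsu and Morton (2015) survey equity in optimisation. The closest work on the present function is by Gerdessen et al. (2018), who observed that its solutions need not lie on the efficient frontier of total and minimum utility. Elçi (2022) studies the structure of fair solutions under a budget constraint. McElfresh and Dickerson (2018) and Chen and Hooker (2022) develop lexicographic variants. We know of no earlier characterisation of the constraints under which the solutions are monotone in Δ or efficiently computable.

After the change of origin, our positive results use established tools. These are the lattice arguments of Topkis (1978), discrete convex analysis (Murota, 2003), and the encoding of a variable by threshold indicators (Hochbaum and Naor, 1994). Hoppe and Tardos (2000) likewise apply submodular minimisation to the optimal values of a family of LPs.

Our converse resembles the theorems of Cohen et al. (2004) and Bodirsky et al. (2018), in which a submodular problem becomes hard when any non-submodular function is admitted. There the new function may be used as often as desired. Here it is used once, it may involve only two persons, and it may itself be submodular. The general idea of hiding exponentially many choices in one real parameter appears in Carstensen (1983), Pardalos and Vavasis (1991), and Disser and Skutella (2019).

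## 2 Problem and Basic Approach

There are $m$ groups. Group $i$ has $n_i$ members, each with utility $u_i$. We write $n(S)=\sum_{i\in S}n_i$, let $N$ be the total population, and put $x^+=\max\{x,0\}$. For $\Delta>0$ the Hooker–Williams function is

$$F_\Delta(u)=(N-1)\Delta+Nu_{\min}+\sum_{i=1}^m n_i(u_i-u_{\min}-\Delta)^+ \tag{1}$$

We call $u_{\min}=\min_{1\le i\le m}u_i$ the *floor* and $u_i-u_{\min}$ the *gap* of group $i$. Groups whose gap exceeds Δ form the *upper stratum*, and the others the *lower stratum*.

A *cost function* is a rational polyhedral convex function with values in $\mathbb R\cup\{+\infty\}$ that is finite somewhere. Our problem is

$$\max_u\ F_\Delta(u)-C(u) \tag{2}$$

where $C$ is a cost function that is finite only on a bounded set. Infinite values express side constraints, including $u\ge0$ if it is wanted. Finite values express expenditure in units of utility. The simplest case is a linear cost $pu$, whose coefficients, of either sign, we call *prices*. The efficiency of an allocation is measured by its *net benefit* $B(u)=\sum_i n_iu_i-C(u)$.

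We adopt the convention $u_0=0$. A *difference constraint* is an inequality $u_j-u_i\le M_{ij}$ with $i,j\in\{0,\dots,m\}$. It may express an entitlement, a limit on what treatment can achieve, a priority between groups, or a limit on their disparity.

For $t=(t_0,\dots,t_m)$ let $\tilde C(t)=C(t_1-t_0,\dots,t_m-t_0)$. The function $C$ is *L♮-convex* if $\tilde C$ is submodular, that is,

$$\tilde C(t\vee t')+\tilde C(t\wedge t')\le \tilde C(t)+\tilde C(t')\quad\text{for all } t,t' \tag{3}$$

where $\vee$ and $\wedge$ are the componentwise maximum and minimum. The class is closed under addition. It contains every polyhedral convex function of one utility or one difference of utilities, and hence prices, difference constraints and increasing marginal costs. It also contains the cost $\max_{i\in S}(u_i-\alpha_i)^+$ of a shared facility that must be adequate for its most demanding user.

The function (1) is neither concave nor supermodular. We therefore change the origin, letting $t_i$ stand for the gap of group $i$ and $-t_0$ for the floor. Define

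$$T=\{t: t_1,\dots,t_m\ge0,\ \tilde C(t)<\infty\}$$

$$\Phi_\Delta(t)=-Nt_0+\sum_{i=1}^m n_i(t_i-\Delta)^+-\tilde C(t) \tag{4}$$

In these coordinates the welfare function is separable.

**Lemma 1** *If $t\in T$ and $u_i=t_i-t_0$, then $(N-1)\Delta+\Phi_\Delta(t)\le F_\Delta(u)-C(u)$, with equality exactly when $-t_0=u_{\min}$. The maximisers of $\Phi_\Delta$ over $T$ therefore correspond one-to-one to the optimal solutions of (2).*

*Proof.* Fix $u$ and put $w=-t_0$, so that $t\in T$ requires $w\le u_{\min}$. The first two terms of (4) sum to $\sum_i n_i\max\{w,u_i-\Delta\}$. Every summand is nondecreasing in $w$, and that of a worst-off group is strictly largest at $w=u_{\min}$. There the sum equals $F_\Delta(u)-(N-1)\Delta$. ∎

## 3 A Four-person Problem

Consider four individuals, no prices, and the constraints

$$0\le u_1\le1,\quad 1\le u_2,u_3\le11,\quad 1\le u_4\le15,\quad 8u_1+u_2+u_3+2u_4\le32$$

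Person 1 is always worst off, so that

$$F_\Delta(u)=\max_{S\subseteq\{2,3,4\}}\Big\{(3-|S|)\Delta+(4-|S|)u_1+\sum_{i\in S}u_i\Big\}$$

Each $S$ gives a continuous knapsack problem. Taking the best $S$ of each size, we obtain the optimal value $\max\{27,\ 24+\Delta,\ 15+2\Delta,\ 4+3\Delta\}$ and the solutions in Table 1.

*Table 1: Optimal allocations under a budget. The first three are unique.*

| Δ range | Allocation | Floor | Total utility |
|---|---|---|---|
| 0 < Δ < 3 | (0, 11, 11, 5) | 0 | 27 |
| 3 < Δ < 9 | (1, 11, 11, 1) | 1 | 24 |
| 9 < Δ < 11 | (0, 1, 1, 15) | 0 | 17 |
| 11 < Δ | (1, 11, 11, 1), among others | 1 | 24 |

Raising Δ from 8 to 10 harms the worst off, widens the range of utilities, and reduces their total. Raising it to 12 makes the abandoned allocation optimal again.

Now remove the budget constraint and charge 0.15 for each unit of the expenditure $8u_1+u_2+u_3+2u_4$. The optimal value becomes $\max\{29.2,\ 20.5+\Delta,\ 12+2\Delta,\ 2.2+3\Delta\}$. The allocation changes from $(0,11,11,15)$ to $(1,1,1,15)$ at $\Delta=8.6$, and to $(1,1,1,1)$ at $\Delta=9.8$. The floor never falls and no gap ever widens. We show next that this is a consequence of (3).

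## 4 Problems with L♮-convex Costs

For $S\subseteq\{1,\dots,m\}$ let

$$G_S(t)=-Nt_0+\sum_{i\in S}n_it_i-\tilde C(t)$$

which does not involve Δ. Then

$$\Phi_\Delta(t)=\max_S\ \{G_S(t)-\Delta\, n(S)\} \tag{5}$$

The smallest set that attains this maximum is $\{i\ge1:t_i>\Delta\}$.

### 4.1 Effect of the Threshold

**Theorem 1** *Suppose $C$ is L♮-convex. For each $\Delta>0$, one optimal solution $u(\Delta)$ of (2) has at once the highest floor and the smallest gap for every group among all optimal solutions. As Δ increases:*

*(a) the floor of $u(\Delta)$ does not decrease;*

*(b) no gap increases, and no group leaves the lower stratum;*

*(c) the net benefit $B(u(\Delta))$ does not increase;*

*(d) $u(\Delta)$ takes at most $m$ different values.*

*Proof.* Let $\Delta\le\Delta'$, and let $t,t'$ maximise $\Phi_\Delta,\Phi_{\Delta'}$ over $T$. By (3), $t\vee t'$ and $t\wedge t'$ belong to $T$. We claim that

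$$\Phi_\Delta(t\vee t')+\Phi_{\Delta'}(t\wedge t')\ge\Phi_\Delta(t)+\Phi_{\Delta'}(t') \tag{6}$$

The cost terms satisfy this inequality by (3). The terms $-Nt_0$ satisfy it with equality, as do the terms for any $i$ with $t_i\ge t_i'$. When $t_i<t_i'$ we need

$$(t_i'-\Delta)^+-(t_i'-\Delta')^+\ge(t_i-\Delta)^+-(t_i-\Delta')^+$$

This holds because $(\tau-\Delta)^+-(\tau-\Delta')^+$ is nondecreasing in τ.

It follows from (6) that $t\wedge t'$ maximises $\Phi_{\Delta'}$. Taking $\Delta=\Delta'$ shows that the maximisers of $\Phi_\Delta$ are closed under $\wedge$. By Lemma 1 they form a nonempty compact set, which therefore has a least element $t(\Delta)$. Let $u(\Delta)$ be the corresponding allocation. For $\Delta<\Delta'$ we now have

$$t(\Delta')\le t(\Delta)\wedge t(\Delta')\le t(\Delta)$$

which proves (a) and (b).

To show (c), note that an allocation with gaps $t_i$ satisfies

$$F_\Delta(u)-C(u)=(N-1)\Delta+B(u)-\sum_i n_i\min\{t_i,\Delta\}$$

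Because $u(\Delta)$ is optimal for Δ,

$$B(u(\Delta))-B(u(\Delta'))\ge\sum_i n_i\big(\min\{t_i(\Delta),\Delta\}-\min\{t_i(\Delta'),\Delta\}\big)\ge0$$

To show (d), let $S=S(\Delta)$ be the upper stratum of $u(\Delta)$. By (5), $t(\Delta)$ maximises $G_S$, and every maximiser of $G_S$ maximises $\Phi_\Delta$. Thus $t(\Delta)$ is the least maximiser of $G_S$ and is determined by $S$. The sets $S(\Delta)$ form a chain of proper subsets of $\{1,\dots,m\}$, so there are at most $m$ of them. ∎

The bound in (d) is attained. Let $u_1=0$, let $0\le u_i\le i$ for $i\ge2$, and charge $n_iu_i/2$. Then group $i$ drops from utility $i$ to 0 at $\Delta=i/2$.

The proof is unchanged if $u$ and $t$ are required to be integral, since $\vee$ and $\wedge$ preserve integrality. Discreteness of this kind does not cause reversals.

### 4.2 Solution in Polynomial Time

**Theorem 2** *Suppose $C$ is L♮-convex and its epigraph is given by linear inequalities, possibly with auxiliary variables. Then (2) can be solved in polynomial time for rational Δ. If $C$ consists of prices and difference constraints, it can be solved in strongly polynomial time.*

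*Proof.* Let $g(S)=\max_{t\in T}G_S(t)$. This is the value of an LP. It is finite because

$$G_S(t)=\sum_{i\in S}n_iu_i+(N-n(S))w-C(u)$$

where $u_i=t_i-t_0$ and $w=-t_0\le u_{\min}$. If $t,t'$ attain $g(S),g(S')$, then

$$G_{S\cup S'}(t\vee t')+G_{S\cap S'}(t\wedge t')\ge G_S(t)+G_{S'}(t')$$

Indeed, the cost terms are covered by (3). A group in just one of $S,S'$ contributes $n_i\max\{t_i,t_i'\}$ on the left and no more than this on the right. The remaining terms are equal on the two sides. Hence $g$ is supermodular.

By (5) and Lemma 1, it suffices to find a set $S$ that maximises $g(S)-\Delta n(S)$ and then a point that attains $g(S)$. The first task is submodular minimisation, which needs a number of evaluations and arithmetic operations polynomial in $m$ (Schrijver, 2000; Iwata et al., 2001). For prices and difference constraints, the LP has constraint coefficients $0,\pm1$ and is solvable in strongly polynomial time (Tardos, 1986). ∎

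By Theorem 1(b), each group has a critical value $\Delta_i\ge0$ beyond which it stays in the lower stratum. These values can be read from $g$. Suppose $S$ maximises $g(S)-\Delta n(S)$ and $t$ attains $g(S)$. Then $t\ge t(\Delta)$, and (5) gives $S\supseteq S(\Delta)$. Thus $S(\Delta)$ is the smallest such set.

The resulting chain of sets is the one that defines the lexicographically optimal base of Fujishige (1980). For individuals, this means that $(\Delta_1,\dots,\Delta_m)$ is the egalitarian solution of Dutta and Ray (1989) for the convex game $g-g(\emptyset)$.

### 4.3 Mixed Integer Formulation

A sharp model is useful when further constraints are to be added later. Let $P$ be a nonempty bounded set defined by difference constraints $u_j-u_i\le M_{ij}$ for $(i,j)\in A$. Let $w_0$ be a lower bound on the floor over $P$. For $\delta\in\{0,1\}^m$, let $Q_\delta$ be the polytope defined by

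$$t_j-t_i\le M_{ij}\ \text{ for }(i,j)\in A,\qquad t_0\le-w_0,$$

$$0\le t_i\le\Delta\ \text{ if }\delta_i=0,\qquad t_i\ge\Delta\ \text{ if }\delta_i=1$$

For $i=0,\dots,m$, let $V_i$ be a finite set containing coordinate $i$ of every vertex of every $Q_\delta$. We take $V_0\subset(-\infty,-w_0]$, and $\{0,\Delta\}\subseteq V_i\subset[0,\infty)$ for $i\ge1$. Let $\tau_i$ be the smallest element of $V_i$, and $\tau^-$ the predecessor of τ in $V_i$.

We introduce a continuous variable $x_{i\tau}$ for each $\tau\in V_i$, to indicate that $t_i\ge\tau$. For real θ, let $x_i[\theta]$ denote $x_{i\tau}$ for the smallest $\tau\ge\theta$ in $V_i$, or 0 if there is none. The model is

$$\begin{aligned}
&z\le(N-1)\Delta-Nt_0+\sum_{i\ge1}n_i\sum_{\tau\in V_i,\ \tau>\Delta}(\tau-\tau^-)x_{i\tau}&&(a)\\
&u_i=t_i-t_0,\quad t_i=\tau_i+\sum_{\tau\in V_i,\ \tau>\tau_i}(\tau-\tau^-)x_{i\tau},\quad\text{all }i&&(b)\\
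&x_{i\tau_i}=1,\quad 0\le x_{i\tau}\le x_{i\tau^-},\quad\text{all }i,\ \tau>\tau_i&&(c)\\
&x_{j\tau}\le x_i[\tau-M_{ij}],\quad(i,j)\in A,\ \tau\in V_j&&(d)\\
&\delta_i\le x_{i\Delta},\quad x_{i\tau}\le\delta_i\ \text{for }\tau>\Delta,\quad\delta_i\in\{0,1\},\quad i\ge1&&(e)
\end{aligned}\tag{7}$$

Like the model of Hooker and Williams, it has $m$ binary variables.

**Theorem 3** *Model (7) is a correct and sharp formulation of $z\le F_\Delta(u)$, $u\in P$.*

*Proof.* Replace $\delta_i\in\{0,1\}$ by $0\le\delta_i\le1$. Each constraint in (c)–(e) then compares a variable with another variable or with 0 or 1. The system is totally unimodular and describes a polytope with 0-1 vertices.

By (b) and (c), a 0-1 vector $x$ selects a value $t_i\in V_i$ for each $i$. Constraint (d) says that $t_j\ge\tau$ implies $t_i\ge\tau-M_{ij}$, which amounts to $t_j-t_i\le M_{ij}$. Thus the 0-1 solutions correspond to pairs $(t,\delta)$ with $t\in Q_\delta\cap\prod_iV_i$. At such a solution the right-hand side of (a) equals

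$$(N-1)\Delta-Nt_0+\sum_i n_i(t_i-\Delta)^+ \tag{8}$$

Fixing δ at a 0-1 value selects a face of the polytope. On this face $t$ ranges over exactly $Q_\delta$, because all vertices of $Q_\delta$ are represented. The right-hand side of (a) still equals (8), because (8) is affine on $Q_\delta$. Correctness now follows from Lemma 1.

Finally, every solution of the relaxation is obtained from a convex combination of 0-1 solutions by possibly lowering $z$. The model is therefore sharp. ∎

Suppose that Δ, $w_0$ and the $M_{ij}$ are multiples of some unit ε, and that all utilities lie in $[w_0,w_0+R]$. By total unimodularity the vertex coordinates are multiples of ε, and (7) needs $O((m+|A|)(1+R/\varepsilon))$ constraints.

If $P$ is given by individual bounds $\alpha_i\le u_i\le\beta_i$, the size does not depend on the data. At a vertex, each group satisfies $t_i\in\{0,\Delta\}$ or $t_i-t_0\in\{\alpha_i,\beta_i\}$. Unless $t_0=-w_0$, some group satisfies both, since otherwise $t_0$ and the $t_i$ tied to it could move in either direction. So we may take $|V_0|\le4m+1$ and $|V_i|\le8m+4$, and the model has $O(m^2)$ constraints.

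## 5 Adding One More Constraint

Fix a cost function $C_0$ of $d$ variables, whose domain need not be bounded. It may, for instance, represent one linear inequality. A *$C_0$-problem* is an instance of (2) with $m\ge d$ in which $C$ consists of prices, difference constraints, and the single term $C_0(u_1,\dots,u_d)$.

**Theorem 4** *If $C_0$ is not L♮-convex, there is a $C_0$-problem with all $n_i=1$, and there are thresholds $\Delta<\Delta'$, such that the optimal allocations are unique and the floor is strictly lower at $\Delta'$.*

**Theorem 5** *If $C_0$ is not L♮-convex, it is NP-hard to solve $C_0$-problems with data encoded in binary, even when $\Delta=1$ and all $n_i=1$.*

We rely on the following result (Murota and Shioura, 2000; Murota, 2003).

**Fact** *A cost function $C_0$ is L♮-convex if and only if, for every $p$, the set of minimisers of $C_0(u)+pu$ is empty or can be defined by difference constraints.*

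Together with Theorems 1 and 2, these statements give the dichotomy.

**Corollary** *The following are equivalent: (i) $C_0$ is L♮-convex; (ii) in every $C_0$-problem, optimal allocations can be selected so that the floor is nondecreasing in Δ. If P ≠ NP, they are also equivalent to (iii) $C_0$-problems are solvable in polynomial time. When $C_0$ represents one nontrivial linear inequality, (i) holds exactly when the inequality is a positive multiple of a difference constraint.*

### 5.1 Preliminary Construction

The first step is to find a segment along which three of $u_0,\dots,u_d$ move at different speeds.

**Lemma 2** *Suppose $C_0$ is not L♮-convex. Then there are*

- *rational vectors $p^0,\bar u,v\in\mathbb R^d$, extended by $\bar u_0=v_0=0$,*
- *indices $i,j,l\in\{0,\dots,d\}$,*
- *rational numbers $0<\kappa\le1$, $0<\eta\le\frac12$, $0<\mu\le\frac14$, and*
- *a set $D$ defined by rational difference constraints that include $|u_h-\bar u_h|\le1$ for all $h$,*

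*with the following properties. Write $\hat u=u-\bar u$ and $E(u)=C_0(u)-C_0(\bar u)+p^0\hat u$.*

*(a) $v_i-v_l=1$ and $v_j-v_l=-\kappa$.*

*(b) $E\ge0$, and the zeros of $E$ in $D$ are the points $\bar u+sv$ with $|s|\le\eta$.*

*(c) $E(u)\ge\mu|\ell(u)|$ on $D$, where $\ell(u)=\kappa(\hat u_i-\hat u_l)+(\hat u_j-\hat u_l)$.*

The proof is in the Appendix. For the constraint $u_1\le2u_2$, the segment lies on the line $u_1=2u_2$, and $u_1,u_2,u_0$ have speeds $2,1,0$. For a budget on $u_1+u_2$, the speeds of $u_1,u_0,u_2$ are $1,0,-1$. We will make the floor travel at or near the middle speed, so that one gap widens while another narrows.

Set $\Delta=1$, restrict the first $d$ persons to $D$, and add a person $f$. Let $\bar u_f=\min_{1\le h\le d}\bar u_h-5$ and $\hat u_f=u_f-\bar u_f$. A *relative variable* is a quantity of the form $u_h-u_f-\text{constant}$, where $h$ is a person or 0. We constrain every relative variable to $[-1,1]$. A bound on a relative variable, or on the difference of two, is a difference constraint on $u$. We begin with the relative variables

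$$a=\hat u_i-\hat u_f,\qquad b=\hat u_j-\hat u_f,\qquad c=\hat u_l-\hat u_f$$

They satisfy

$$\ell(u)=\kappa a+b-(1+\kappa)c \tag{9}$$

and on the segment of Lemma 2 they satisfy $a=c+s$ and $b=c-\kappa s$. Since $|c|\le1$, each of the first $d$ persons has utility at least $u_f+2$.

We enlarge the problem with three devices.

1. To create a relative variable, add a person $h$ and use $x=u_h-u_f-3$. This person also has utility at least $u_f+2$.

2. To add $\omega\min\{x,y\}$ to the objective, where $\omega>0$, create a variable $x'$ with $x'\le x$ and $x'\le y$, and add $\omega x'$ by means of prices. Here $y$ may be the constant 0. This also yields penalties $-\omega|x-y|$, because $-|x-y|=2\min\{x,y\}-x-y$.

3. To add $\omega x^+$, where $0<\omega<1$, add a *borderline person* with utility $u_f+1+x$. This person contributes $x^+$ to the sum in (1). Then add $(1-\omega)(\min\{x,0\}-x)$, which equals $-(1-\omega)x^+$. This also yields $\omega|x|$ for $0<\omega<\frac12$, because $|x|=2x^+-x$.

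Person $f$ is always worst off. Everyone other than $f$ and the borderline persons has a gap of at least 2. Hence $F_1$ is the sum of the borderline contributions and an affine function of $u$, which we cancel with prices. Adding $p^0$ to the prices replaces $C_0$ by $E$, up to a constant.

We may therefore maximise $-E(u)$ plus any sum of linear terms and terms of the above kinds, subject to bounds on differences of relative variables. The result is a $C_0$-problem of polynomial size. Its optimal value differs by a known constant, and the added persons' utilities are uniquely determined by the other variables at an optimum.

No utility is below $\min_{1\le h\le d}\bar u_h-7$. For a constraint such as $u_1\le2u_2$, where $\bar u$ can be taken large, the problem thus satisfies $u\ge0$.

### 5.2 Proof of Reversal

*Proof of Theorem 4.* Impose $|a|\le\eta/2$ and $|c|\le\gamma$, for a rational γ with $0<\gamma\le\eta/2$. We maximise

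$$-E(u)+\frac\mu4\big(k_a|a|+k_b|b|\big) \tag{10}$$

where $(k_a,k_b)$ is $(2,1)$ or $(1,2)$. We use three borderline persons, one for each copy of $\frac\mu4|a|$ or $\frac\mu4|b|$.

By (9) and Lemma 2(c), the value of (10) is at most

$$-\tfrac12E(u)+\frac\mu4\big(k_a|a|+k_b|\kappa a-(1+\kappa)c|\big)$$

with equality when $E(u)=0$. This bound is largest exactly when $E(u)=0$ and $(a,c)=\pm(\eta/2,-\gamma)$. Both points are feasible, since $|s|=\eta/2+\gamma\le\eta$ and $|b|\le3\eta/2<1$. So there are exactly two optimal allocations $u^+$ and $u^-$ at $\Delta=1$. Their floors are

$$\bar u_f\pm\big(v_l\eta/2+(v_l+1)\gamma\big)$$

These coincide for at most one value of γ, which we avoid.

We have $a>0>b$ in $u^+$ and $a<0<b$ in $u^-$. The lower stratum therefore contains $1+k_b$ persons in $u^+$ and $1+k_a$ in $u^-$. Choose $(k_a,k_b)$ so that the allocation with the lower floor has the larger lower stratum.

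Now vary Δ, leaving the prices and constraints fixed. No gap equals 1 in $u^+$ or $u^-$. They therefore have disjoint open neighbourhoods on which, for Δ near 1, $F_\Delta-F_1$ is the constant $(k-1)(\Delta-1)$, where $k$ is the size of the respective lower stratum. Outside these neighbourhoods the objective for $\Delta=1$ is bounded away from its maximum, by compactness, and $F_\Delta\to F_1$ uniformly as $\Delta\to1$.

Hence the allocation with the higher floor is the unique optimum for Δ slightly below 1. The one with the lower floor is the unique optimum for Δ slightly above 1. ∎

### 5.3 Proof of Hardness

*Proof of Theorem 5.* Take a graph on vertices $1,\dots,r$, and let ν be the size of its largest independent set, which is NP-hard to compute. The idea is to let the digits of the single number $s$ select a set of vertices.

Impose $c=0$, put $(a_1,b_1)=(a,b)$, and create relative variables $a_k,b_k$ for $k=2,\dots,r$. Let $h_k=\eta(\kappa/3)^k$. For $k<r$ impose

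$$|a_{k+1}-a_k|\le h_k,\qquad|b_{k+1}-b_k|\le\kappa h_k \tag{11}$$

and define

$$\Pi_k=|a_{k+1}-b_k|+|a_k-b_{k+1}|-2(1+\kappa)|a_k|+(1+\kappa)h_k$$

Let $\zeta=\kappa h_r/2$. For each vertex $k$ create a relative variable $y_k$ with

$$y_k\le\zeta,\qquad y_k\le a_k,\qquad y_k\le b_{k'}\ \text{ for every neighbour }k'\text{ of }k \tag{12}$$

We maximise

$$\Psi=-E(u)-\mu\sum_{k=1}^{r-1}4^{-k}\Pi_k+\frac{\mu4^{-r}}{r}\sum_{k=1}^ry_k^+$$

The coefficient of each $|a_k|$ is at most $\frac14$, so Section 5.1 applies. All numbers have $O(r)$ digits. It remains to show that

$$\max\Psi=\frac{\mu4^{-r}}{r}\,\zeta\nu \tag{13}$$

*Part I.* We first show that this value is attained. Let $I$ be a largest independent set. Put $\sigma_k=1$ for $k\in I$ and $\sigma_k=-1$ otherwise, and let

$$s_k=\sum_{k'=k}^r\sigma_{k'}h_{k'},\qquad a_k=s_k,\qquad b_k=-\kappa s_k$$

Since $\sum_{k'>k}h_{k'}\le h_k\kappa/(3-\kappa)\le h_k\kappa/(1+\kappa)$, we have

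$$\frac{h_k}{1+\kappa}\le\sigma_ks_k\le\frac32h_k\le\eta \tag{14}$$

Give the first $d$ persons the utilities $\bar u+s_1v$, so that $E=0$. Constraints (11) hold with equality, because $s_{k+1}=s_k-\sigma_kh_k$. By (14),

$$|a_{k+1}-b_k|=(1+\kappa)|s_k|-h_k,\qquad|a_k-b_{k+1}|=(1+\kappa)|s_k|-\kappa h_k$$

and so every $\Pi_k=0$. Also by (14), $a_k\ge\zeta$ for $k\in I$ and $b_k\ge\zeta$ for $k\notin I$. We can therefore satisfy (12) with $y_k=\zeta$ for $k\in I$ and $y_k=-1$ otherwise. This attains (13).

*Part II.* We now show that no feasible solution does better. Let $\ell_k=\kappa a_k+b_k$ and $L=\max_k|\ell_k|$. We claim that

$$\Pi_k\ge|\ell_{k+1}|-3|\ell_k| \tag{15}$$

Choose $\sigma\in\{1,-1\}$ with $\sigma(a_k-b_k)=|a_k-b_k|$, and put

$$e=h_k-\sigma(a_k-a_{k+1}),\qquad e'=\kappa h_k-\sigma(b_{k+1}-b_k)$$

Both are nonnegative by (11). Using $|x|\ge\sigma x$, we get

$$|a_{k+1}-b_k|\ge|a_k-b_k|-h_k+e,\qquad|a_k-b_{k+1}|\ge|a_k-b_k|-\kappa h_k+e'$$

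Since $a_k-b_k=(1+\kappa)a_k-\ell_k$, it follows that $\Pi_k\ge e+e'-2|\ell_k|$. Moreover $\ell_{k+1}-\ell_k=\sigma(\kappa e-e')$, so that $e+e'\ge|\ell_{k+1}|-|\ell_k|$. This proves (15).

By (9) and Lemma 2(c), $E(u)\ge\mu|\ell_1|$. Combining this with (15) yields

$$E(u)+\mu\sum_{k=1}^{r-1}4^{-k}\Pi_k\ \ge\ \mu\sum_{k=1}^r4^{-k}|\ell_k|\ \ge\ \mu4^{-r}L \tag{16}$$

The vertices $k$ with $y_k>L$ form an independent set. For if $k,k'$ were adjacent vertices of this kind, (12) would give $a_k>L$ and $b_k>L$, whence $\ell_k>L$. Therefore $\sum_ky_k^+\le\zeta\nu+rL$. Together with (16), this gives $\Psi\le\mu4^{-r}\zeta\nu/r$, as required. ∎

The constraint $u_1\le2u_2$ shows how narrow the boundary is. For fixed $t_0$ it is preserved by $\vee$ and $\wedge$, so the method of Theorem 2 maximises $\Phi_\Delta$ over the remaining variables in polynomial time. All of the difficulty lies in choosing the floor.

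Our reduction uses numbers with many digits and does not establish strong NP-hardness.

## 6 Application to Health Care

In the health care model of Hooker and Williams, group $i$ has utility $u_i=\alpha_i+q_iy_i$, measured in quality adjusted life years (QALYs). The variable $y_i\in\{0,1\}$ indicates treatment, and the expenditure $\sum_in_ic_iy_i$ is limited by a budget.

The only increases in average QALYs in their Table 2 occur among its last three rows, where $\Delta\ge13.2$. These turn out to be ties. All three allocations have floor 0.4, so that beyond the floor only utilities above 13.6 affect (1). Only pacemaker patients reach that level, and all three allocations treat all of them. The example of Section 3 shows that strict reversals can nonetheless occur under a budget, even when treatments are divisible.

Suppose instead that treatments are divisible, so that $0\le y_i\le1$, and that expenditure is charged at a fixed rate of exchange between money and QALYs. The cost is then L♮-convex. For their 33 groups, stakeholders need to compare at most 33 allocations, ordered from the most efficient to the one with the highest floor and smallest gaps. This remains true if the planner adds priorities between groups' utilities, disparity limits stated in QALYs, or shared facilities. The guarantee is lost if even one disparity limit is stated as a ratio. Smaller gaps may, however, be achieved by withdrawing treatment from groups above the floor, as in Section 3.

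When the budget and the 0-1 choices must be kept, model (7) can still serve as the core of the MILP, with bounds $\alpha_i\le u_i\le\alpha_i+q_i$. It has $O(m^2)$ constraints and is sharp with these bounds included. We have not tested whether this repays its larger size in computation.

## 7 Conclusions

The Hooker–Williams function becomes separable when utilities are measured from the floor. L♮-convex costs are those that are submodular in the new coordinates. For such costs the threshold orders the optimal allocations from efficient to equitable, and an optimal allocation can be found in polynomial time. Once prices and difference constraints are available, a single polyhedral convex term of any other kind can reverse the movement of the floor and makes the problem NP-hard.

Two questions remain.

(i) Is there a sharp model for arbitrary difference constraints whose size is polynomial in $m$ alone?

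(ii) Which narrower families of budget problems, in which prices and difference constraints cannot be freely added, have a floor that is monotone in Δ?

## Appendix

*Proof of Lemma 2.* By the Fact, some nonempty set $K_0$ of minimisers of $C_0(u)+pu$ cannot be defined by difference constraints. Call an equation $u_h-u_{h'}=\text{constant}$, with $h,h'\in\{0,\dots,d\}$, a *difference equation*.

Suppose the affine hulls of $K_0$ and of all its facets could be defined by difference equations. Each facet's hull would then be cut from that of $K_0$ by one such equation, and the facet would be defined by a difference constraint. This contradicts the choice of $K_0$. Hence $K_0$ has a face $K$, possibly $K_0$ itself, whose affine hull cannot be defined by difference equations.

The graph of $C_0$ over $K$ is a face of the rational epigraph of $C_0$ and contains no vertical ray. So $K$ is the set of minimisers of $C_0(u)+p^0u$ for some rational $p^0$. Let $\bar u$ be a rational point in the relative interior of $K$. Then $E\ge0$, with equality exactly on $K$.

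Let $W$ be the space of vectors $(x_0,\dots,x_d)$ for which $(x_1-x_0,\dots,x_d-x_0)$ is parallel to the affine hull of $K$. It contains the all-ones vector $\mathbf 1$. Choose $J\subseteq\{0,\dots,d\}$ so that the $x_k$ with $k\in J$ form a coordinate system on $W$. Then $W$ is defined by rational equations

$$x_h=\sum_{k\in J}\lambda_{hk}x_k,\qquad h\notin J$$

and $\sum_k\lambda_{hk}=1$ because $\mathbf 1\in W$.

If every $\lambda_{hk}$ were 0 or 1, each equation would read $x_h=x_k$, and the affine hull of $K$ would be defined by difference equations. So we may fix $h,k$ with $\lambda_{hk}\notin\{0,1\}$, which implies $|J|\ge2$. Requiring all coordinates in $J\setminus\{k\}$ to be equal reduces $W$ to a plane. It is spanned by $\mathbf 1$ and a rational vector $v$ whose coordinates include the three distinct values $0$, $1$ and $\lambda_{hk}$.

Choose indices with $v_i>v_l>v_j$. By negating $v$ and exchanging $i$ and $j$ if necessary, we may suppose that $v_l-v_j\le v_i-v_l$. Scale $v$ so that $v_i-v_l=1$, and subtract a multiple of $\mathbf 1$ so that $v_0=0$. This gives (a).

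Define $D$ by requiring that the coordinates of $\hat u$ indexed by $J\setminus\{k\}$ be equal, that $|\hat u_i-\hat u_l|\le\eta$, and that every coordinate of $\hat u$ lie in $[-1,1]$. Every point of $K\cap D$ then has the form $\bar u+sv$ with $|s|\le\eta$. For small rational $\eta\le\frac12$ all such points belong to $K\cap D$, because $\bar u$ is in the relative interior of $K$. This gives (b).

Finally, divide the part of $D$ on which $E$ is finite into finitely many polytopes, on each of which $E$ and $|\ell|$ are affine. By (a) and (b), $\ell$ vanishes at every point of $D$ where $E$ does. A sufficiently small rational $\mu\le\frac14$ therefore satisfies $E\ge\mu|\ell|$ at all vertices of these polytopes, and hence throughout $D$. This gives (c). ∎
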